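\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[round,comma]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}

\def \R {\mathbb{R}}
\def \E {\mathbb{E}}
\def \Mh {\widehat{M}}
\def \Mt {\widetilde{M}}
\def \Vh {\widehat{V}}
\def \vh {\widehat{v}}
\def \K {\mathcal{K}}
\def \Bad {\mathcal{B}}
\def \Var {\mathcal{V}}
\def \Nobs {\mathcal{N}}

\title{Optimal CUR Approximation from Uniformly Sampled Rows and Columns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\section{Introduction}

A CUR decomposition approximates a matrix $M\in\R^{n\times m}$, $n\geq m$, by a product of some of its columns, a small middle matrix, and some of its rows~\citep{dmm}. If the leading $r$ singular vectors of $M$ have a small incoherence measure $\mu(r)$, the columns and rows may be drawn uniformly. The usual middle matrix, however, depends on every entry of $M$. \citet{jz} proposed to fit it instead to a set $\Omega$ of random entries. With $d$ columns and $d$ rows, their main theorem states that with high probability
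\begin{equation}\label{eqn:jz}
\|M-\Mh\|_2^2\leq 24\,\sigma_{r+1}^2\Big(1+\frac{m+n}{d}\Big),
\end{equation}
where $\sigma_1\geq\sigma_2\geq\cdots$ are the singular values of $M$.

That theorem has three requirements: a gap $\sigma_r\geq\sqrt2\sigma_{r+1}$, an incoherence condition that involves all the singular vectors, and $|\Omega|\gtrsim n^2/d^2$. The last one forces the total number of observations to be at least of order $n^{4/3}$. In the later version of \citet{xjz} the bound carries a further factor of order $mn$, which comes from the normalization of the strong convexity constant, and reducing the number of observations is posed as an open question. We compare with the stronger statement (\ref{eqn:jz}).

We remove all three requirements, sharpen the bound, and prove a matching lower bound.
\begin{itemize}
\item From $d\gtrsim\mu(r)r\log(2r)$ uniform rows and columns, \emph{and no other entries}, we compute a CUR approximation of rank at most $r$ that satisfies (\ref{eqn:jz}) up to an absolute constant (Theorem~\ref{thm:main}). No gap is needed, and the trailing singular vectors are arbitrary. Thus $O(\mu(r)rn\log(2r))$ observations suffice.
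\item Under the incoherence condition of Jin and Zhu, the same algorithm also has error $O(\sigma_r)$ (Theorem~\ref{thm:ridge}). When $\sigma_r=O(\sigma_{r+1})$, the factor $(m+n)/d$ in (\ref{eqn:jz}) disappears.
\item With a budget of $\Nobs\gtrsim\mu(r)rn\log(2r)$ entries, our squared error is $O(\sigma_{r+1}^2mn/\Nobs)$. No algorithm does better in the worst case by more than a constant factor, even if it chooses entries adaptively (Theorem~\ref{thm:lower}).
\end{itemize}
The price is that our constants are large, and that we solve $O(\log n)$ semidefinite programs in place of one least squares problem.

To our knowledge, the best earlier guarantee from uniform rows and columns alone, for an arbitrary tail, is that of \citet[Theorem 1.2]{cd}; see also the survey of \citet{ekn}. It gives error $O(\sigma_{r+1}\sqrt{mn}/d)$ and needs a threshold of order $\sigma_{r+1}$, whose selection is left open there. The perturbation bounds of \citet{hh21} contain a factor of the same order. For square matrices we improve the approximation ratio from $n/d$ to the optimal $\sqrt{n/d}$, without knowing $\sigma_{r+1}$. Other spectral norm guarantees assume random noise~\citep{lounici}, or, under uniform sampling, have an additive error governed by the largest entry of $M$~\citep{bmr}. For matrices of rank exactly $r$ we claim nothing new. In that case recovery from $O(\mu(r)r\log r)$ rows and columns is known~\citep{hh20}, and \citet[Corollary 3]{hariri} shows that the resulting number of entries is optimal among nonadaptive designs for $r\geq2$. Our guarantee starts at this same threshold.

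Several ingredients are borrowed. Relaxing a projector to the convex hull of projectors and rounding by eigenvectors is a standard device~\citep{djns,vclr}. Choosing weights that make the residual covariance small, and alternating this with re-estimation, comes from robust mean estimation~\citep{dkklms,cdg}. The self-bounding use of the matrix Efron--Stein inequality follows \citet{pmt}. Hiding a small bias in each row is a familiar way to prove query lower bounds; see \citet{bmr} and the references there. The new steps are a reduction of CUR to a regression problem with outlying rows, and a proof that these rows carry only a small part of \emph{every} direction of the leading subspace (Theorem~\ref{thm:spread}). The latter is what avoids extra factors of $r$ and extra logarithms.

\section{Algorithm and Notation}

We write $\|\cdot\|$ for the spectral norm and $|\cdot|$ for the Euclidean norm. For a matrix $X$, $X_S$ consists of the rows indexed by $S$, and $X_{*,J}$ of the columns indexed by $J$. The letter $C$ denotes an absolute constant.

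We observe $d_1$ columns $A\in\R^{n\times d_1}$ and, independently, $d_2$ rows $B\in\R^{d_2\times m}$ of $M$, each drawn uniformly without replacement. The only other inputs are the target rank $r\leq m$ and a confidence parameter $t\geq1$. Set
\[
p=\frac{d_2}{4n},\qquad q=\frac{d_1}{4m},\qquad \ell=t+\log(2r),\qquad \kappa=10^{-4},\qquad \epsilon=\frac1{12}.
\]
The algorithm uses three independent sets. Each of $S_0,S\subseteq[n]$ contains every index independently with probability $p$, and $J\subseteq[m]$ does so with probability $q$. These sets can be placed inside the observed ones. Regard the observed rows as $\pi(1),\ldots,\pi(d_2)$ for a uniform permutation $\pi$, draw $S_0$ and $S$, and relabel the elements of their union as $\pi(1),\pi(2),\ldots$. This preserves the joint law. Treat $J$ likewise. By the scalar Chernoff bound, an unobserved row or column is needed with probability at most $e^{-d_1/6}+e^{-d_2/6}$, and in that case we output zero. All convex programs below are assumed to be solved exactly.

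\paragraph{Step 1: an incoherent row space.} Solve
\begin{equation}\label{eqn:sdp}
\min_{P}\ \|M_{S_0}(I-P)M_{S_0}^\top\|\quad\mbox{s.t.}\quad 0\preceq P\preceq I,\quad \mathrm{tr}\,P\leq r,\quad P_{jj}\leq\kappa q/\ell\ \ (j\in[m]).
\end{equation}
Let $\Vh\in\R^{m\times k}$ hold orthonormal eigenvectors of $P$ for the eigenvalues that are at least $1/2$. Let $\vh_j^\top$ be its rows, and put $Q=\Vh\Vh^\top$. (If $k=0$, products through $\Vh$ are zero.) Comparing eigenvalues gives $Q\preceq2P$ and $I-Q\preceq2(I-P)$. In particular,
\begin{equation}\label{eqn:vhat}
k\leq2r,\qquad |\vh_j|^2\leq2\kappa q/\ell .
\end{equation}

\paragraph{Step 2: a sketch of $M\Vh$.} Compute
\[
Y=q^{-1}M_{*,J}\Vh_J,\qquad Z=M_S\Vh,\qquad R=Y_S-Z .
\]

\paragraph{Step 3: reweighted regression of $R$ on $Z$.} Let $\K=\{K\in\R^{k\times k}:\|K\|\leq1/2\}$ and $T=\lceil\log_2(1/p)\rceil$. Let $K_0$ minimize $\|R-ZK\|$ over $\K$. For $s=0,\ldots,T-1$, find the smallest $\eta\geq0$ for which some diagonal $W$ with $0\preceq W\preceq I$ satisfies
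\begin{equation}\label{eqn:weights}
(R-ZK_s)^\top W(R-ZK_s)\preceq\eta^2I,\qquad Z^\top(I-W)Z\preceq\epsilon^2\Phi,\qquad\mbox{where }\Phi=Z^\top Z+\epsilon^2\eta^2I .
\end{equation}
These constraints are linear in $(W,\eta^2)$. With this $W$ and $\Phi$, choose
\begin{equation}\label{eqn:update}
K_{s+1}\in\arg\min_{K\in\K}\ \|\Phi^{-1/2}Z^\top W(R-ZK)\|,
\end{equation}
where a pseudoinverse is used if $\Phi$ is singular.

\paragraph{Step 4: output.} Let $\Pi$ be the orthogonal projector onto the row space of $M_S$. Put $\Mt=Y(I+K_T)^{-1}\Vh^\top\Pi$, and return its rank-$r$ truncated SVD $\Mh$. The columns of $\Mh$ lie in the column space of $A$ and its rows in the row space of $B$. Hence $\Mh=AXB$ for some $X\in\R^{d_1\times d_2}$.

\medskip
For the analysis, fix any decomposition that does not depend on the sample,
\[
M=L+E,\qquad L=U\Sigma V^\top ,
\]
where $U\in\R^{n\times r}$ and $V\in\R^{m\times r}$ have orthonormal columns, with rows $u_i^\top$ and $v_j^\top$. Let
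\[
\mu=\max\Big(\max_i\frac nr|u_i|^2,\ \max_j\frac mr|v_j|^2\Big),\qquad \sigma=\|E\| .
\]
For the truncated SVD of $M$ we have $\mu=\mu(r)$ and $\sigma=\sigma_{r+1}$. Let $\alpha$ and $\beta$ be the largest Euclidean norms of a row and of a column of $E$, respectively. Put $\tau=t+\log(m+n)\geq\ell$. Errors are measured in units of $\rho\geq 0$, where
\begin{equation}\label{eqn:rho}
\rho^2=\sigma^2+\frac{\min(\sigma^2,\tau\alpha^2)}{p}+\frac{\min(\sigma^2,\tau\beta^2)}{q}.
\end{equation}
Since $\alpha,\beta\leq\sigma$, we have $\alpha^2\leq p\rho^2$ and $\beta^2\leq q\rho^2$. For a random matrix or scalar $X$ we write $\|X\|_{(s)}=(\E\|X\|^s)^{1/s}$.

\section{Supporting Theorems}

The upper bound relies on three published concentration inequalities.

\begin{thm}[{\citealp[Theorem 1.1]{tropp}}]\label{thm:chernoff}
Let $X$ be a sum of independent positive semidefinite $k\times k$ matrices, each of norm at most $b$.
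If $\E X\succeq aI$, then $\Pr\{\lambda_{\min}(X)<a/2\}\leq ke^{-a/(8b)}$.
If $\E X\preceq aI$, then for all $x\geq0$ and all integers $s\geq1$,
\[
\Pr\{\|X\|>2a+b(\log k+x)\}\leq e^{-x},\qquad \|X\|_{(s)}\leq2a+b(\log k+s).
\]
\end{thm}
The upper tail in this form follows from the usual one by $y\log y\geq2y-e$. The moment bound follows by comparison with an exponential random variable.

\begin{thm}[{\citealp[Theorem 1.6]{tropp}}]\label{thm:bernstein}
Let $X_j$ be independent centered $k_1\times k_2$ matrices with $\|X_j\|\leq b$. Suppose that $\sum_j\E X_jX_j^\top$ and $\sum_j\E X_j^\top X_j$ have norm at most $v$. Then
\[
\Pr\Big\{\Big\|\sum_jX_j\Big\|\geq x\Big\}\leq(k_1+k_2)\exp\Big(-\frac{x^2/2}{v+bx/3}\Big).
\]
\end{thm}

\begin{thm}[{\citealp[Theorem 4.2]{pmt}}]\label{thm:es}
Let $H$ be a bounded symmetric matrix function of independent variables $\delta=(\delta_1,\ldots,\delta_m)$. Let $H^{(j)}$ be its value when $\delta_j$ is replaced by an independent copy, and let $\Var=\frac12\sum_j\E[(H^{(j)}-H)^2\mid\delta]$. For every integer $s\geq1$,
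\[
\big(\E\,\mathrm{tr}\,(H-\E H)^{2s}\big)^{1/s}\leq2(2s-1)\big(\E\,\mathrm{tr}\,\Var^s\big)^{1/s}.
\]
\end{thm}

\section{Recovering a Low Rank Approximation from Rows and Columns}

Throughout this section we assume
\begin{equation}\label{eqn:size}
\min(d_1,d_2)\geq\frac{4}{\kappa}\,\mu r\,(t+\log(2r)),
\end{equation}
so that $|u_i|^2\leq\kappa p/\ell$ and $|v_j|^2\leq\kappa q/\ell$. Apply Theorem~\ref{thm:chernoff} to the outer products of the sampled rows or columns, and recall that a submatrix of $E$ has norm at most $\sigma$. Each of the following then fails with probability at most $e^{-t}$:
\begin{equation}\label{eqn:basic}
U_S^\top U_S\succeq\frac p2I,\qquad \|U_S\|^2\leq3p,\qquad \|E_S\|^2\leq2p\rho^2,\qquad \|E_{*,J}\|^2\leq2q\rho^2 .
\end{equation}
The first inequality implies
\begin{equation}\label{eqn:lift}
\|LX\|\leq\sqrt{2/p}\,\|L_SX\|\qquad\mbox{for every matrix }X.
\end{equation}
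The same statements hold with $S_0$ in place of $S$.

\subsection{Main Result}

The argument has two parts. We show that $Y$ is close to $M\Vh(I+K_*)$ for an unknown $K_*\in\K$, and then that Step 3 estimates $K_*$ well enough. The first theorem says that these two facts suffice.

\begin{thm}\label{thm:combine}
Suppose that (\ref{eqn:basic}) holds, that $\|L(I-Q)\|\leq5\rho$, and that some $K_*\in\K$ satisfies
\[
\mbox{(i) }\ \|Y-M\Vh(I+K_*)\|\leq7\rho,\qquad\mbox{(ii) }\ \|Z(K_T-K_*)\|\leq c\sqrt p\,\rho .
\]
Then $\|M-\Mh\|\leq(6c+59)\rho$.
\end{thm}

Let $\delta_j$ be the indicator of $j\in J$, and let $\Theta\in\R^{m\times k}$ have rows $(\delta_j/q-1)\vh_j^\top$. Then $Y=M(\Vh+\Theta)$. Define
\[
K_*=\Vh^\top VV^\top\Theta,\qquad N=E\Theta,\qquad \Xi=Y-M\Vh(I+K_*).
\]
These matrices depend only on $S_0$ and $J$. The next theorem gives condition (i).

\begin{thm}\label{thm:sketch}
With probability at least $1-5e^{-t}$ over $S_0$ and $J$, the last inequality of (\ref{eqn:basic}) holds, $\|L(I-Q)\|\leq5\rho$, $K_*\in\K$, and
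\[
\Xi=U\Gamma-E\Vh K_*+N\qquad\mbox{with}\quad\|\Gamma\|\leq5\rho/2,\quad\|N\|\leq4\rho .
\]
In particular $\|\Xi\|\leq7\rho$.
\end{thm}

The data of Step 3 satisfy $R=ZK_*+\Xi_S$. Condition (ii) would be easy to obtain if $\|\Xi_S\|$ were $O(\sqrt p\rho)$. This can fail, because a large entry of $E$ inside $S\times J$ is magnified by $1/q$. Write $N_i^\top$ for the rows of $N$, and collect the outlying rows in
\[
\Bad=\{i\in[n]:|N_i|^2>p\rho^2/\ell\}.
\]
A bound on the size of $\Bad$ is not enough, since $n/(\mu r)$ rows can support an entire direction of $U$. We prove that $\Bad$ is small in every direction.

\begin{thm}\label{thm:spread}
For every value of $S_0$, with probability at least $1-e^{-t}$ over $J$, we have $\|U_\Bad\|^2\leq6\kappa$.
\end{thm}

Step 3 tolerates such outliers without knowing where they are or what the noise level is. The following statement is deterministic.

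\begin{thm}\label{thm:regression}
Let $K_*\in\K$ and $\zeta\geq0$, and let $D$ be a diagonal matrix with entries in $\{0,1\}$. Suppose that
\[
\mbox{(a) }\ \|(I-D)(R-ZK_*)\|\leq\zeta,\qquad\mbox{(b) }\ Z^\top DZ\preceq\epsilon^2(Z^\top Z+\epsilon^2\zeta^2I).
\]
Then $\|Z(K_T-K_*)\|\leq2^{1-T}\|R-ZK_*\|+14\zeta$.
\end{thm}

Together these four theorems yield our main result.

\begin{thm}\label{thm:main}
Under (\ref{eqn:size}), with probability at least $1-13e^{-t}$, we have $\|M-\Mh\|\leq4\cdot10^4\rho$. In particular, for every matrix $M$ such that (\ref{eqn:size}) holds with $\mu=\mu(r)$, with the same probability,
\[
\|M-\Mh\|^2\leq C\,\sigma_{r+1}^2\Big(\frac m{d_1}+\frac n{d_2}\Big).
\]
\end{thm}
\begin{proof}
Condition on $S_0$ and $J$ for which the conclusions of Theorems~\ref{thm:sketch} and~\ref{thm:spread} hold. Then $N$ and $\Bad$ are fixed, and the law of $S$ is unchanged. By Theorem~\ref{thm:chernoff}, except with probability $5e^{-t}$, the first three inequalities of (\ref{eqn:basic}) hold and
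\[
\|N_{S\setminus\Bad}\|^2\leq2p\|N\|^2+p\rho^2\leq33p\rho^2,\qquad
\|U_{S\cap\Bad}\|^2\leq2p\|U_\Bad\|^2+\kappa p\leq13\kappa p .
\]
Let $D$ be the diagonal indicator of $S\cap\Bad$ within $S$, and let $\zeta=432\sqrt p\rho$. Condition (a) of Theorem~\ref{thm:regression} holds because
\[
\|\Xi_{S\setminus\Bad}\|\leq\|U_S\|\|\Gamma\|+\tfrac12\|E_S\|+\|N_{S\setminus\Bad}\|\leq12\sqrt p\,\rho .
\]
For (b), put $\gamma=\sqrt{26\kappa}$, so that $|DU_Sy|\leq\gamma|U_Sy|$ for all $y$. Since $Z=U_S\Sigma V^\top\Vh+E_S\Vh$, every $x$ satisfies
$|DZx|\leq\gamma|Zx|+(1+\gamma)\sqrt{2p}\,\rho|x|$. Therefore
\[
|DZx|^2\leq52\kappa|Zx|^2+9p\rho^2|x|^2\leq\epsilon^2|Zx|^2+\epsilon^4\zeta^2|x|^2 .
\]
As $2^{-T}\leq p$ and $\|\Xi_S\|\leq7\rho$, Theorem~\ref{thm:regression} gives $\|Z(K_T-K_*)\|\leq14p\rho+14\zeta\leq6062\sqrt p\rho$. Now apply Theorem~\ref{thm:combine} with $c=6062$. The failure probabilities sum to $(5+1+5)e^{-t}$, plus at most $2e^{-t}$ for placing $S_0,S,J$ inside the observed sets. The second claim follows from (\ref{eqn:rho}) with $L$ the truncated SVD of $M$.
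\end{proof}

The bound improves when the tail is incoherent as well. Let $x_a$ and $y_a$ be the left and right singular vectors of $M$. Suppose $\sigma_r>0$, and set
\[
\vartheta=\max\Big(n\max_i\sum_{a=1}^m\frac{\sigma_a^2\,x_a(i)^2}{\sigma_a^2+\sigma_r^2},\ \ m\max_j\sum_{a=1}^m\frac{\sigma_a^2\,y_a(j)^2}{\sigma_a^2+\sigma_r^2}\Big).
\]
This is the product $\mu(\lambda)r(M,\lambda)$ of \citet{jz} at their choice $\lambda=\sigma_r^2/mn$, with each side normalized by its own dimension. Their theorem assumes $d\geq16(\vartheta+1)(t+\log n)$.

\begin{thm}\label{thm:ridge}
If $d_1=d_2=d\geq8\vartheta\ell/\kappa$, then with probability at least $1-13e^{-t}$,
\[
\|M-\Mh\|^2\leq C\Big(\sigma_{r+1}^2+\frac1d\min\big\{(m+n)\sigma_{r+1}^2,\ \vartheta\,(t+\log(m+n))\,\sigma_r^2\big\}\Big).
\]
\end{thm}
\begin{proof}
Let $L$ be the truncated SVD of $M$. The terms $a\leq r$ in the definition of $\vartheta$ give $\mu(r)r\leq2\vartheta$, so (\ref{eqn:size}) holds. The terms $a>r$ give $\alpha^2\leq2\sigma_r^2\vartheta/n$ and $\beta^2\leq2\sigma_r^2\vartheta/m$. Substitute these in (\ref{eqn:rho}) and use Theorem~\ref{thm:main}.
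\end{proof}

\paragraph{Remark} Take $m=n$ with $r$, $\vartheta$ and $t$ bounded. At its smallest sample size, (\ref{eqn:jz}) uses $\tilde O(n^{4/3})$ entries and gives error $\tilde O(n^{1/3}\sigma_{r+1})$. If $\sigma_r=O(\sigma_{r+1})$, as for polynomially or geometrically decaying spectra, Theorem~\ref{thm:ridge} gives error $O(\sigma_{r+1})$ from $O(n\log n)$ entries. The sums defining $\vartheta$ are ridge leverage scores, and it is known that columns sampled according to such scores span a good approximation~\citep{cmm}. Theorem~\ref{thm:ridge} obtains both terms of the minimum with one estimator that sees only the sampled rows and columns.

\subsection{Detailed Proofs}

\subsubsection{Proof of Theorem~\ref{thm:combine}}
Let $\Delta=K_T-K_*$, so $\|\Delta\|\leq1$. By (\ref{eqn:lift}) and $L_S\Vh=Z-E_S\Vh$,
\[
\|M\Vh\Delta\|\leq\sigma+\sqrt{2/p}\,\big(\|Z\Delta\|+\|E_S\|\big)\leq(\sqrt2c+3)\rho .
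\]
With $\Xi=Y-M\Vh(I+K_*)$ we have
\[
Y(I+K_T)^{-1}-M\Vh=(\Xi-M\Vh\Delta)(I+K_T)^{-1}.
\]
Since $\|(I+K_T)^{-1}\|\leq2$, this matrix has norm at most $(3c+20)\rho$. Also $\|M(I-Q)\|\leq6\rho$. Next, $M_S(I-\Pi)=0$, so (\ref{eqn:lift}) gives $\|L(I-\Pi)\|\leq\sqrt{2/p}\|E_S\|\leq2\rho$, and hence $\|M(I-\Pi)\|\leq3\rho$. The identity
\[
M-\Mt=M(I-\Pi)+M(I-Q)\Pi+\big(M\Vh-Y(I+K_T)^{-1}\big)\Vh^\top\Pi
\]
now yields $\|M-\Mt\|\leq(3c+29)\rho$. Finally $\|\Mt-\Mh\|\leq\|\Mt-L\|$, because $L$ has rank at most $r$. Thus $\|M-\Mh\|\leq2\|M-\Mt\|+\sigma\leq(6c+59)\rho$. \qed

\subsubsection{Proof of Theorem~\ref{thm:sketch}}
Except with probability $2e^{-t}$, the first and third inequalities of (\ref{eqn:basic}) hold for $S_0$. The matrix $VV^\top$ is feasible in (\ref{eqn:sdp}), and $L(I-VV^\top)=0$. Using $I-Q\preceq2(I-P)$, we get
\[
\|M_{S_0}(I-Q)\|^2\leq2\|M_{S_0}(I-P)M_{S_0}^\top\|\leq2\|M_{S_0}(I-VV^\top)\|^2\leq2\|E_{S_0}\|^2 .
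\]
By (\ref{eqn:lift}) for $S_0$, it follows that $\|L(I-Q)\|\leq\sqrt{2/p}\,(1+\sqrt2)\|E_{S_0}\|\leq5\rho$.

Now fix $S_0$, and with it $\Vh$. The sum $V^\top\Theta=\sum_j(\delta_j/q-1)v_j\vh_j^\top$ satisfies the hypotheses of Theorem~\ref{thm:bernstein} with $b=v=2\kappa/\ell$, by (\ref{eqn:vhat}). Therefore
\[
\Pr\{\|V^\top\Theta\|\geq1/2\}\leq3r\,e^{-\ell/(19\kappa)}\leq e^{-t}.
\]
By Theorem~\ref{thm:chernoff}, except with probability $2e^{-t}$, we also have $\|\Vh_J\|^2\leq3q$ and $\|E_{*,J}\|^2\leq2q\rho^2$. On these events $K_*\in\K$, and
\[
\|N\|=\|q^{-1}E_{*,J}\Vh_J-E\Vh\|\leq\sqrt6\rho+\sigma\leq4\rho .
\]
Since $L=LVV^\top$ and $\Vh K_*=QVV^\top\Theta$,
\[
\Xi=M\Theta-M\Vh K_*=L(I-Q)VV^\top\Theta-E\Vh K_*+N .
\]
The first term equals $U\Gamma$ with $\Gamma=\Sigma V^\top(I-Q)VV^\top\Theta$, and $\|\Gamma\|\leq\frac12\|L(I-Q)\|\leq5\rho/2$. \qed

\subsubsection{Proof of Theorem~\ref{thm:spread}}
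If $\rho=0$, then $N=0$ and $\Bad$ is empty. Otherwise define
\[
H=\sum_{i=1}^n|N_i|^2u_iu_i^\top,\qquad h=\frac{\kappa p\rho^2}{\ell}.
\]
By the definition of $\Bad$, we have $U_\Bad^\top U_\Bad\preceq(\kappa/h)H$. It is therefore enough to prove that $\Pr\{\|H\|>6h\}\leq e^{-t}$. We do so by bounding the variance proxy of $H$ in terms of $H$ itself.

\emph{The mean.} Introduce the symmetric matrices
\[
F_j=\sum_iE_{ij}\langle N_i,\vh_j\rangle u_iu_i^\top,\qquad G_j=|\vh_j|^2\sum_iE_{ij}^2u_iu_i^\top .
\]
The $G_j$ are positive semidefinite and do not depend on $J$. Put $\nu=2\kappa^2pq/\ell^2$, which bounds every product $|u_i|^2|\vh_j|^2$. Then
\begin{equation}\label{eqn:G}
\|G_j\|\leq\nu\beta^2,\qquad \frac1q\sum_jG_j\preceq\frac{2\kappa\alpha^2}{\ell}I\preceq2hI,\qquad \frac{\nu\rho^2}{q}=\frac{2\kappa h}{\ell}.
\end{equation}
The vector $N_i=\sum_j(\delta_j/q-1)E_{ij}\vh_j$ is a sum of independent centered terms. Hence $\E H=\frac{1-q}{q}\sum_jG_j\preceq2hI$.

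\emph{The variance proxy.} Replacing $\delta_j$ by $\delta_j'$ adds $z_jE_{ij}\vh_j$ to $N_i$, where $z_j=(\delta_j'-\delta_j)/q$. Thus $H^{(j)}-H=2z_jF_j+z_j^2G_j$. Given $\delta$, we have $|z_j|=1/q$ with probability at most $\omega_j:=\delta_j+q$, and $z_j=0$ otherwise. The inequality $(X+X')^2\preceq2X^2+2X'^2$ for symmetric matrices gives
\[
\Var\preceq\frac4{q^2}\sum_j\omega_jF_j^2+\frac1{q^4}\sum_j\omega_jG_j^2 .
\]
To bound the first sum, let $w=\|E_{*,J}\|^2+q\sigma^2$. Every $c\in\R^n$ satisfies
\begin{equation}\label{eqn:w}
\sum_j\omega_j\Big(\sum_iE_{ij}c_i\Big)^2\leq w|c|^2 .
\end{equation}
Fix a unit vector $x$, and set $C_i=\langle u_i,x\rangle u_iN_i^\top\in\R^{r\times k}$. Then $F_jx=(\sum_iE_{ij}C_i)\vh_j$. Applying (\ref{eqn:w}) to each of the $rk$ entries gives
\begin{align*}
\sum_j\omega_j|F_jx|^2&\leq\max_j|\vh_j|^2\sum_j\omega_j\Big\|\sum_iE_{ij}C_i\Big\|_F^2
\leq w\max_j|\vh_j|^2\sum_i\|C_i\|_F^2\\
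&\leq\nu w\sum_i\langle u_i,x\rangle^2|N_i|^2=\nu w\,x^\top Hx .
\end{align*}
For the second sum use $G_j^2\preceq\nu\beta^2G_j$. With $G=q^{-2}\sum_j\omega_jG_j$, we obtain
\begin{equation}\label{eqn:proxy}
\|\Var\|\leq\frac{\nu}{q^2}\big(4w\|H\|+\beta^2\|G\|\big).
\end{equation}

\emph{The moments.} Let $s=\lceil\ell\rceil\leq2\ell$ and $\chi=\|H\|_{(2s)}$, which is finite. Theorem~\ref{thm:chernoff} and the bound $\|E_{*,J}\|\leq\sigma$ give
\[
\|w\|_{(2s)}\leq q\sigma^2+\min\big(\sigma^2,\ 2q\sigma^2+5\tau\beta^2\big)\leq5q\rho^2 .
\]
Write $G=q^{-1}\sum_jG_j+\sum_j\delta_jG_j/q^2$. By (\ref{eqn:G}) and $\beta^2\leq q\rho^2$, the second sum has mean at most $2hI$ and terms of norm at most $2\kappa h/\ell$. Theorem~\ref{thm:chernoff} yields
\[
\|G\|_{(2s)}\leq2h+4h+\frac{2\kappa h}{\ell}(\log r+4\ell)\leq7h .
\]
By (\ref{eqn:proxy}) and the Cauchy--Schwarz inequality,
\[
\|\Var\|_{(s)}\leq\frac{\nu\rho^2}{q}(20\chi+7h)=\frac{2\kappa h}{\ell}(20\chi+7h).
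\]
Since $r^{1/s}\leq e$, Theorem~\ref{thm:es} gives
\[
\|H-\E H\|_{(2s)}^2\leq4s\,r^{1/s}\|\Var\|_{(s)}\leq44\kappa h(20\chi+7h).
\]
Suppose that $\chi>3h$. Then the left side is at least $(\chi-2h)^2>\chi^2/9$, while the right side is at most $340\kappa\chi^2<\chi^2/9$. This contradiction shows that $\chi\leq3h$. Markov's inequality now gives $\Pr\{\|H\|>6h\}\leq2^{-2s}\leq e^{-t}$. \qed

\subsubsection{Proof of Theorem~\ref{thm:regression}}
Let $X=R-ZK_*$ and $e_s=\|Z(K_s-K_*)\|$. The choice of $K_0$ gives $e_0\leq2\|X\|$, so it suffices to prove that $e_{s+1}\leq e_s/2+7\zeta$.

Let $W,\eta,\Phi$ be the quantities computed in iteration $s$. By (a) and (b), the pair $(I-D,\ \zeta+e_s)$ is feasible in (\ref{eqn:weights}). Hence $\eta\leq\zeta+e_s$.

We first bound the objective of (\ref{eqn:update}) at $K_*$. Since $\|Z\Phi^{-1/2}\|\leq1$, condition (a) gives
\[
\|\Phi^{-1/2}Z^\top W(I-D)X\|\leq\zeta .
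\]
For the remaining rows, (\ref{eqn:weights}), (b) and $\|K_s-K_*\|\leq1$ give
\[
\|DWX\|\leq\|W^{1/2}(R-ZK_s)\|+\|DZ(K_s-K_*)\|\leq\eta+\epsilon e_s+\epsilon^2\zeta .
\]
The number $\theta=\|DZ\Phi^{-1/2}\|$ is at most $1$. By (b) it is at most $\epsilon$ when $\eta\geq\zeta$. In either case $\theta\eta\leq\epsilon\eta+\zeta$. Since $D$ and $W$ commute and $D^2=D$,
\[
\|\Phi^{-1/2}Z^\top WX\|\leq\zeta+\theta\|DWX\|\leq2\zeta+\epsilon\eta+\epsilon e_s+\epsilon^2\zeta\leq3\zeta+2\epsilon e_s .
\]

Let $\Delta=K_{s+1}-K_*$, so $\|\Delta\|\leq1$. Optimality of $K_{s+1}$ and the triangle inequality give $\|\Phi^{-1/2}Z^\top WZ\Delta\|\leq6\zeta+4\epsilon e_s$. Now expand
\[
\Phi^{1/2}\Delta=\Phi^{-1/2}Z^\top WZ\Delta+\big[\Phi^{-1/2}Z^\top(I-W)Z\Phi^{-1/2}\big]\Phi^{1/2}\Delta+\epsilon^2\eta^2\Phi^{-1/2}\Delta .
\]
This identity also holds for singular $\Phi$, because then $\eta=0$ and $\ker\Phi=\ker Z$. The bracket has norm at most $\epsilon^2$ by (\ref{eqn:weights}), and the last term has norm at most $\epsilon\eta\leq\epsilon(\zeta+e_s)$. With $\epsilon=1/12$ we conclude that
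\[
e_{s+1}\leq\|\Phi^{1/2}\Delta\|\leq\frac{(6+\epsilon)\zeta+5\epsilon e_s}{1-\epsilon^2}\leq7\zeta+\frac{e_s}2 .
\]
\qed

\section{Bounding the Error of Any Algorithm from Below}

We now allow an arbitrary randomized algorithm that reads entries of $M$ one at a time, choosing each position from the values seen so far. Its output may have any rank.

\subsection{Main Result}

\begin{thm}\label{thm:lower}
Let $1\leq r<m\leq n$ and $1\leq\Nobs\leq mn/4$. There is a random matrix $M\in\R^{n\times m}$ with the following property. For every algorithm that reads at most $\Nobs$ entries and outputs $\Mh$, with probability at least $1-3e^{-n/7}$ we have $\mu(r)\leq3$, $\vartheta\leq2r$, $\sigma_r\geq\sqrt2\sigma_{r+1}>0$, and
\[
\|M-\Mh\|^2\geq\frac1{864}\cdot\frac{mn}{\Nobs}\,\sigma_{r+1}^2 .
\]
\end{thm}

\paragraph{Remark} Given a budget $\Nobs\geq C\mu(r)rn\ell$, take $d_1=\lfloor\Nobs/(2n)\rfloor$ and $d_2=\lfloor\Nobs/(2m)\rfloor$. Theorem~\ref{thm:main} then gives squared error $O(\sigma_{r+1}^2mn/\Nobs)$. So for matrices with $\mu(r)\leq\mu_0$, where $\mu_0\geq3$, and for $C\mu_0rn\log(2r)\leq\Nobs\leq mn/4$, the best approximation ratio achievable with constant probability is $\Theta(\sqrt{mn/\Nobs})$. This holds for every aspect ratio. The hard matrices also satisfy the gap and incoherence assumptions of \citet{jz}. Hence $\sigma_r$ cannot be replaced by $\sigma_{r+1}$ in Theorem~\ref{thm:ridge}.

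\subsection{Detailed Proof}

Let $U_0\in\R^{n\times r}$ and $V_0\in\R^{m\times r}$ consist of the first $r$ vectors of the orthonormal discrete cosine bases. Their squared entries are at most $2/n$ and $2/m$, respectively, and the first column of $V_0$ is $\mathbf 1/\sqrt m$. Put $d=\Nobs/n\leq m/4$ and
\[
M=\Lambda U_0V_0^\top+\theta\mathbf 1^\top+G .
\]
Here $\Lambda$ is a constant, and the entries $\theta_i$ and $G_{ij}$ are independent centered Gaussians with variances $1/d$ and $1$, respectively.

The sum of the first two terms has rank at most $r$, so $\sigma_{r+1}\leq\|G\|$. Also $\sigma_{r+1}>0$ almost surely. The standard bound $\Pr\{\|G\|>\sqrt n+\sqrt m+x\}\leq e^{-x^2/2}$ \citep{ds} shows that $\sigma_{r+1}^2\leq9n$, except with probability $e^{-n/2}$.

As $\Lambda\to\infty$, $M/\Lambda$ tends to $U_0V_0^\top$ almost surely. Hence $\sigma_r/\sigma_{r+1}\to\infty$, the leading left singular projector tends to $U_0U_0^\top$, and $MM^\top(MM^\top+\sigma_r^2I)^{-1}$ tends to $U_0U_0^\top/2$. The same holds on the right. The limits of $\mu(r)$ and $\vartheta$ are therefore at most $2$ and $r$. Fix $\Lambda$ so large that $\mu(r)\leq3$, $\vartheta\leq2r$ and $\sigma_r\geq\sqrt2\sigma_{r+1}$, except with probability $e^{-n/7}$.

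Condition on the internal randomness of the algorithm and on all its queries and answers. This fixes $\Mh$. Each query is a function of earlier answers, so the conditional law of $M$ is the same as if the queried positions had been fixed in advance. In particular, the rows of $M$ remain independent and Gaussian.

Let $n_i$ be the number of distinct entries read in row $i$. At least $k=\lceil n/2\rceil$ rows have $n_i\leq2d\leq m/2$. In such a row, $\theta_i$ has conditional variance $1/(d+n_i)\geq1/(3d)$, and the unread $G_{ij}$ are independent of it. The sum of the row thus has conditional variance at least $v=m^2/(12d)$.

The square of a Gaussian with arbitrary mean and variance at least $v$ stochastically dominates $v\chi_1^2$. Consequently $|(M-\Mh)\mathbf 1|^2$ stochastically dominates $v\chi_k^2$. The Chernoff bound gives $\Pr\{\chi_k^2\leq k/4\}\leq(e^{3/4}/4)^{k/2}\leq e^{-n/7}$. Outside the three exceptional events,
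\[
\|M-\Mh\|^2\geq\frac{|(M-\Mh)\mathbf 1|^2}{m}\geq\frac{mn}{96d}\geq\frac{m}{864\,d}\,\sigma_{r+1}^2=\frac{mn}{864\,\Nobs}\,\sigma_{r+1}^2 .
\]
\qed

\end{document}
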